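\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\epsilon}
\newcommand{\vp}{\vec p}
\newcommand{\vm}{\vec m}
\newcommand{\one}{{\bf 1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defi}{Definition}[section]

\begin{document}

\begin{center}{\huge\bf On the discretization of generalized partitions}\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A probability space is divided among $N$ agents, each with an individual price $\psi_i$ and a profit $\phi_i$. We ask how well a measure with $n$ atoms can replace this space in all the resulting optimal partition problems at once. We show that one such measure reproduces the set of attainable shares and profits to within $C_Nn^{-1-1/(2N)}$, and the shares of the agents, at every value of the multipliers, to within $C_Nn^{-3/4}$. The data need only be bounded and measurable. Both orders are exact for every $N\ge2$, with no logarithmic gap, even if the atoms may carry arbitrary prices and profits.
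\end{abstract}

\tableofcontents

\section{Introduction}
\subsection{Partitions with individual prices}
In the semi-discrete Monge problem a space is cut into pieces $X_1,\dots,X_N$ of given masses, so as to maximize the profit $\sum_i\int_{X_i}\phi_i\,d\mu$. Wolansky \cite{W} gave each agent a price $\psi_i$ of his own, and prescribed the {\it shares} $m_i=\int_{X_i}\psi_i\,d\mu$ in place of the masses. Borrowing his word, we call a finite measure space $(X,\mu)$ with bounded measurable functions $\phi_i,\psi_i$, $i\in I=\{1,\dots,N\}$, a {\it cake}, and denote it by $\mu$. It is {\it normalized} if $\mu(X)=1$ and $|\phi_i|,|\psi_i|\le1$.

On a cake with $n$ points, the relaxed problems of \cite{W} are linear programs in $nN$ variables. Our question is:
\begin{quote}
How closely can a cake with $n$ points imitate a given cake, for all prescribed shares at the same time?
\end{quote}
There are two things to imitate: the optimal profits and the optimal partitions.

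\subsubsection{Profits}
The outcomes of all weak partitions form the compact convex set
$$G_\mu:=\Big\{\Big(\int\psi_1d\mu_1,\dots,\int\psi_Nd\mu_N,\ \sum_i\int\phi_id\mu_i\Big)\ ;\ \mu_i\ge0,\ \sum_i\mu_i=\mu\Big\}\subset\R^{N+1}.$$
Its projection on $\R^N$ is the partition set $S^\psi_I$ of \cite{W}. Its upper boundary is the graph of the optimal profit $\Xi^*_\mu(\vm)$. Its support function at $u=(\vp,q)$ is
\begin{equation}\label{Xi}
\Xi_\mu(u):=\int_X\xi(x,u)\,d\mu,\qquad \xi(x,u):=\max_i\,\big(q\phi_i(x)+p_i\psi_i(x)\big).
\end{equation}
So the Hausdorff distance between $G_\mu$ and $G_\nu$ is
$$e_0(\mu,\nu):=\sup_{|u|\le1}|\Xi_\mu(u)-\Xi_\nu(u)| .$$

\subsubsection{Shares}
Let $X_i(u)$ be the set of $x$ for which $i$ is the least maximizing index in (\ref{Xi}), and let $X_i(\vp):=X_i(\vp,1)$. The partition $(X_i(\vp))_{i\in I}$ is optimal for its own shares
$$\vm_\mu(\vp):=\Big(\int_{X_i(\vp)}\psi_i\,d\mu\Big)_{i\in I},$$
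and $\vm_\mu(\vp)$ is a subgradient of $\Xi_\mu(\cdot,1)$ at $\vp$. Our second error is
$$e_1(\mu,\nu):=\sup_{\vp\in\R^N}|\vm_\mu(\vp)-\vm_\nu(\vp)| .$$
It controls how far the constraints are violated when multipliers computed on $\nu$ are used to cut $\mu$.

\subsubsection{Subpartitions}
If part of the cake may be left over, we add an index $0$ with $\phi_0=\psi_0=0$ and $p_0=0$ to the maximum in (\ref{Xi}). The resulting errors are denoted by $e_0^+$ and $e_1^+$.

\subsection{Description of main results}
For every $N\ge2$ we prove that
\begin{equation}\label{main}
\sup_\mu\,\inf_\nu\, e_0(\mu,\nu)\asymp n^{-1-\frac1{2N}},\qquad
\sup_\mu\,\inf_\nu\, e_1(\mu,\nu)\asymp n^{-\frac34},
\end{equation}
with constants depending only on $N$. Here $\mu$ runs over the normalized cakes and $\nu$ over all cakes with at most $n$ points.

Both upper bounds are achieved by a single probability measure $\nu$ on $X$ itself, and they also hold for subpartitions (Theorem \ref{upper}). The lower bounds hold already when $\psi_2=\dots=\psi_N\equiv1$, so one individual price is enough to produce the worst case (Theorem \ref{lower}). The cakes which show this depend on $n$. Corollary \ref{back} translates the upper bounds to a given optimal partition problem.

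For $N=2$ the exponents in (\ref{main}) are known. In that case $G_\mu$ is a zonoid in $\R^3$. Zonoids in $\R^{N+1}$ are approximated by sums of $n$ segments at the exact rate $n^{-1/2-3/(2N)}$, by the work of Bourgain, Lindenstrauss and Milman \cite{BLM}, Matou\v sek \cite{M96} and Siegel \cite{Si}. The sets $X_i(\vp)$ then correspond to half-planes, whose discrepancy is of order $n^{1/4}$ \cite{Al,M95}.

For $N\ge3$ the set $G_\mu$ is an integral of simplices, and in general not a zonoid. Random sampling gives $n^{-1/2}$ for both errors. The general bound for set systems with $N$ parameters \cite{M95}, applied to moving points in \cite{DC}, gives $n^{-1/2-1/(2N)}$ for the shares. This exponent, like the one for zonoids, tends to $1/2$ as $N$ grows. In (\ref{main}) the first exponent stays above $1$, and the second does not depend on $N$.

The reason is that each multiplier belongs to one agent. Once $(p_i,q)$ is fixed, the condition $x\in X_i(u)$ describes an orthant in the other multipliers. For the shares this leads to orthants among points in linear motion. Smirnov \cite{Sm} recently obtained discrepancy $O(n^{1/4})$ for half-planes intersected with the initial segments of a fixed order. In our terms, this is one moving coordinate and one at rest. Proposition \ref{moving} allows any number of coordinates, all in motion. An analogous independence of the dimension is known, up to a factor $n^\eps$, in range searching \cite{AAE}.

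We borrow several tools. The reduction of the support by partial colouring of the light atoms follows \cite{M96,Si}, and we use the colouring theorem of \cite{LM}. Dyadic boxes are used as in \cite{Be}. The idea of cutting an arrangement along equally spaced levels comes from \cite{M90}. The lower bounds combine test functions that vanish at the nodes \cite{Ba} with the back-projection formula of tomography \cite{Na}.

\subsection{Structure of the paper}
Section \ref{sbal} sets up partial colouring and proves two lemmas on orthants. Section \ref{sup} applies the first to the shares and the second to the profits, which gives the upper bounds. Section \ref{slow} proves the lower bounds. Section \ref{sback} returns to optimal partitions.

\subsection{Notations and conventions}
\begin{description}
\item{i)} $N\ge2$. Positive constants $C,c$ may change from line to line. They depend only on $N$, and on the parameters $d,\beta,\eta,\gamma$ where these occur.
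\item{ii)} $|\cdot|$ is the Euclidean norm. Inequalities between vectors are coordinatewise.
\item{iii)} $\one_A$ is the indicator of $A$, $t^\pm=\max(\pm t,0)$, and $\log_+t=(\log t)^+$.
\item{iv)} $P$ is a finite set. Functions on $P$ are regarded as vectors in $\R^P$.
\end{description}

\section{Balanced families}\label{sbal}
\subsection{Partial colouring}
Throughout this section $\#P=n$.

\begin{defi}
A {\em system} is a finite or countable list of conditions $|z\cdot v_k|\le\lambda_k|v_k|$ on $z\in[-1,1]^P$, where $v_k\in\R^P$ and $\lambda_k\ge0$. Its {\em cost} is $\sum_ke^{-\lambda_k^2/16}$. A family $T\subset\R^P$ is {\em $D$-balanced at cost $\kappa$} if some system of cost at most $\kappa$ implies $|z\cdot v|\le D$ for all $v\in T$.
\end{defi}

\begin{theorem}[Lovett and Meka]\label{LMthm}
A system of cost at most $n/16$ has a solution $z\in[-1,1]^P$ with $|z_x|=1$ for at least $n/2$ points $x$.
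\end{theorem}
Theorem 4 of \cite{LM} states this for finite systems, with $|z_x|\ge1-\delta$ for arbitrarily small $\delta>0$. The form above follows by compactness of the cube.

When systems are joined, their costs add. We shall use three elementary systems.
\begin{description}
\item{(a)} A finite family $T$ is $0$-balanced at cost $\#T$. Take all $\lambda_k=0$.
\item{(b)} A single vector $v$ is $4|v|\sqrt{\log_+(1/\kappa)}$-balanced at cost $\kappa$.
\item{(c)} A finite family $T$ is $D$-balanced at cost $\kappa$, where $D=4\big(\kappa^{-1}\sum_{v\in T}|v|^2\big)^{1/2}$. Take $\lambda_v=D/|v|$ for $v\ne0$, and use $e^{-t}\le1/t$.
\end{description}

\subsection{Orthants of a changing set}
A {\it $d$-labelling} is a map $\ell$ from a subset of $P$ to $\R^d$. Its {\it orthants} are the sets $\{x\in\mathrm{dom}\,\ell\ ;\ \ell(x)\le y\}$, $y\in\R^d$. For $d=0$ the only orthant is the domain. A {\it history of size $s$} is a sequence $\ell_0,\dots,\ell_s$ of $d$-labellings such that $\ell_0$ has empty domain and each step inserts, deletes or relabels at most one point. The orthants of a history are those of all its terms.

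\begin{lemma}\label{history}
Let $f\in[-1,1]^P$, $0<\beta<1/2$ and $\kappa>0$. The family of vectors $f\one_O$, where $O$ runs over the orthants of a history of size $s$, is $C\sqrt s\,\kappa^{-\beta}$-balanced at cost $\kappa$.
\end{lemma}
\begin{proof}
Call this statement $(H_d)$. Let $(S_d)$ be the same statement for a single $d$-labelling whose domain has at most $s$ points. Then $(S_0)$ follows from (b). Also $(H_d)$ implies $(S_{d+1})$: insert the points in increasing order of their last coordinate. It remains to derive $(H_d)$ from $(S_d)$.

We may assume $s=2^K$. An interval $[0,\tau]$ with integer $\tau\le s$ is a union of consecutive dyadic intervals $[\tau',\tau'']$, at most one of each length $s2^{-k}$, $0\le k\le K$. For fixed $y$, the indicator of the orthant of $\ell_\tau$ is the sum of its increments over these intervals. The increment over $[\tau',\tau'']$ does not change if $\ell_{\tau'}$ and $\ell_{\tau''}$ are restricted to the points touched during that interval. There are at most $s2^{-k}$ such points.

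For each $k$ there are $2\cdot2^k$ restricted labellings. Apply $(S_d)$ to each of them at cost $\frac14\kappa2^{-k}(k+1)^{-2}$. The total cost is less than $\kappa$, and the resulting bound is
$$C\sum_{k\ge0}\sqrt{s2^{-k}}\,\big(\kappa2^{-k}(k+1)^{-2}\big)^{-\beta}\le C\sqrt s\,\kappa^{-\beta},$$
because $\beta<1/2$.
\end{proof}

\subsection{Orthants of a grid}
\begin{lemma}\label{grid}
Let $d\ge1$ and $\Gamma=\{1,\dots,2^l\}^d$. For $1\le\alpha\le M$ and $x\in P$, let $\pi^\alpha_x$ be a signed measure on $\Gamma$ of total variation at most $1$. Then, for any $\kappa>0$, the family of vectors
$$\big(\pi_x^\alpha\{y'\in\Gamma\ ;\ y'\le y\}\big)_{x\in P},\qquad 1\le\alpha\le M,\quad y\in\Gamma,$$
is $D$-balanced at cost $\kappa$, with
$$D=C\Big(1+\log_+\frac{M2^{ld}}\kappa\Big)^{2d}\sqrt{\frac{nM}\kappa}\ .$$
\end{lemma}
\begin{proof}
Let $k$ be the least positive integer with $2^k\ge2d\,3^dM2^{ld}/\kappa$. In $\{1,\dots,2^l\}$, call an initial interval {\it long} if its length is a positive multiple of $2^k$. Call a dyadic interval {\it short} if its length is less than $2^k$. There are at most $2^{l-k}$ long and $2^{l+1}$ short intervals. Every initial interval is a disjoint union of at most one long and at most $k$ short ones.

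For a product $B$ of $d$ long or short intervals, put $v^\alpha_B=(\pi^\alpha_x(B))_x$. The number of pairs $(\alpha,B)$ in which $B$ has a long side is at most $Md\,2^{l-k}(3\cdot2^l)^{d-1}\le\kappa/2$. We apply (a) to these vectors.

The boxes with only short sides make up at most $k^d$ partitions of $\Gamma$, so for them $\sum_{\alpha,B}|v_B^\alpha|^2\le nMk^d$. By (c) these vectors are $4\sqrt{2nMk^d/\kappa}$-balanced at cost $\kappa/2$.

Each vector in the statement is a sum of vectors of the first kind and at most $k^d$ vectors of the second kind. The lemma follows.
\end{proof}

\section{Discretization of (sub)partitions}\label{sup}
\begin{theorem}\label{upper}
For every normalized cake $(X,\mu)$ and every $n\ge1$ there is a probability measure $\nu$, carried by at most $n$ points of $X$, such that
$$e_0(\mu,\nu)\le Cn^{-1-\frac1{2N}}\qquad\text{and}\qquad e_1(\mu,\nu)\le Cn^{-\frac34}.$$
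The same statement holds for $e_0^+$ and $e_1^+$.
\end{theorem}
We first balance the shares and the profits on a finite set. In Sections \ref{sshare} and \ref{sprofit}, $\#P=n$, $\phi_i,\psi_i\in[-1,1]^P$, and $0<\eta<1$ is fixed. The arguments apply with or without the index $0$.

\subsection{Balancing the shares}\label{sshare}
\begin{proposition}\label{moving}
Let $a,b:P\to\R^d$ and $f\in[-1,1]^P$. The family
$$f\one_{\{a+tb\le y\}},\qquad t\in\R,\quad y\in\R^d,$$
is $Cn^{1/4}$-balanced at cost $\eta n$.
\end{proposition}
\begin{proof}
{\it Step 1: ranks.} For each $t$ and $j$, order $P$ by $a_j+tb_j$, breaking ties by a fixed order. Let $r_j(x)\in\{0,\dots,n-1\}$ be the rank of $x$. Every set in the statement has the form
\begin{equation}\label{ranks}
\{x\ ;\ r_j(x)<\rho_j,\ 1\le j\le d\},\qquad\rho_j\in\{0,\dots,n\}.
\end{equation}
As $t$ increases, two points change their relative order in a given coordinate at most once. One can pass between two orders by as many swaps of neighbours as there are inverted pairs. Hence all the rankings $(r_1,\dots,r_d)$ which occur belong to one sequence of at most $dn^2$ steps, each step being a swap of two neighbours in one coordinate. We balance the sets (\ref{ranks}) along this whole sequence.

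{\it Step 2: bands.} Let $2^{K-1}<n\le2^K$ and $w_k=(1+|k-K/2|)^2$, so that $\sum_kw_k^{-1}\le C$. For a shift $\sigma\in\{0,\dots,2^K-1\}$ define labellings $\ell^k$, $0\le k\le K$, by
$$\ell^k_j(x)=\lfloor(r_j(x)+\sigma)/2^k\rfloor .$$
Let $E_k$ be the number of swaps which change $\ell^k$. For a uniformly random $\sigma$, a given swap does so with probability $2^{-k}$. Thus $\sum_k2^kE_k/w_k$ has mean at most $Cn^2$. We fix $\sigma$ so that
$$E_k\le Cw_kn^22^{-k}\qquad(0\le k\le K).$$

A {\it band} of level $k$ is a set $\{x\ ;\ \ell_j^k(x)=e\}$ with $j,e$ fixed, labelled by $\ell^k$. It has at most $2^k$ points, and it changes along the sequence. There are at most $d2^{K+1-k}$ bands of level $k$. Together they undergo at most $4dE_k$ insertions, deletions and relabellings.

Cut the evolution of each band into pieces of $2^k$ such changes, the last piece possibly shorter. Precede each piece by the insertion of its initial points. This gives at most
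$$C(E_k2^{-k}+2^{K-k})\le Cw_k4^{K-k}$$
histories of level $k$, each of size at most $C2^k$.

Apply Lemma \ref{history} to each of them at cost $cw_k^{-2}4^{k-K/2}$. The total cost is at most $Cc\,2^K\sum_kw_k^{-1}$, which is at most $\eta n$ if $c$ is small. Take $\beta=3/8$ if $k\ge K/2$, and $\beta=1/8$ otherwise. Then every orthant $O$ of a band of level $k$, at any step, satisfies
\begin{equation}\label{band}
|z\cdot f\one_O|\le C2^{k/2}\big(w_k^{-2}4^{k-K/2}\big)^{-\beta}\le Cn^{1/4}\,w_k\,2^{-|k-K/2|/4}.
\end{equation}

{\it Step 3: decomposition.} Given a set (\ref{ranks}), put
$$A_j^k=\{x\ ;\ r_j(x)+\sigma<2^k\lfloor(\rho_j+\sigma)/2^k\rfloor\}.$$
Then $A_j^0=\{r_j<\rho_j\}$, $A_j^{K+1}=\emptyset$ and $A_j^{k+1}\subset A_j^k$. The difference $A_j^k\setminus A_j^{k+1}$ is empty or a band of level $k$. Both $A_j^k$ and $A_j^{k+1}$ are sublevel sets of $\ell_j^k$. So each nonzero term of the telescoping sum
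$$\prod_{j=1}^d\one_{A_j^0}=\sum_{k=0}^K\sum_{j=1}^d\one_{A_j^k\setminus A_j^{k+1}}\prod_{j'<j}\one_{A_{j'}^{k+1}}\prod_{j'>j}\one_{A_{j'}^k}$$
is the indicator of an orthant of a band of level $k$. Summing (\ref{band}) over $k$ and $j$ gives $Cn^{1/4}$.
\end{proof}

\begin{cor}\label{shares}
The family $\psi_i\one_{X_i(\vp)}$, $i\in I$, $\vp\in\R^N$, is $Cn^{1/4}$-balanced at cost $\eta n$.
\end{cor}
\begin{proof}
Split $P$ into $3^N$ classes according to the signs $\eps_j\in\{-1,0,1\}$ of the $\psi_j$. Put $\bar\psi_j=|\psi_j|$ where $\psi_j\ne0$, and $\bar\psi_j=1$ elsewhere. Within one class, $X_i(\vp)$ is given by
$$\frac{\phi_j-\phi_i}{\bar\psi_j}-p_i\,\frac{\psi_i}{\bar\psi_j}\le-\eps_jp_j\qquad(j\ne i),$$
with strict inequality for $j<i$. On a finite set, a strict inequality is equivalent to a weak one with a slightly smaller right side. Apply Proposition \ref{moving} to each $i$ and each class, with $t=p_i$, with $f$ equal to $\psi_i$ on the class and $0$ elsewhere, and with $\eta/(N3^N)$ in place of $\eta$.
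\end{proof}

\subsection{Balancing the profits}\label{sprofit}
For the profits we control the local averages of the shares, which are much smaller than their pointwise values.

\begin{proposition}\label{profits}
If $n\ge n_0(N,\eta)$, the family $\xi(\cdot,u)$, $|u|\le1$, is $Cn^{-1/(2N)}$-balanced at cost $\eta n$.
\end{proposition}
\begin{proof}
Put $d=N-1$ and $F(u)=\sum_xz_x\xi(x,u)$. This function is Lipschitz and positively homogeneous of degree one. Almost everywhere, each partial derivative of $F$ is a sum of at most $N$ of the $2N$ functions
\begin{equation}\label{H}
H(u)=\sum_xz_xf(x)\one_{X_i(u)}(x),\qquad i\in I,\quad f\in\{\phi_i,\psi_i\}.
\end{equation}

{\it Step 1: the system.} Choose an integer $K\ge1$ with $cn\le2^{KN}\le Cn$ such that the unit sphere of $\R^{N+1}$ has a $2^{-K}$-net of at most $\eta n/2$ points. Using (a), we require that $F=0$ on this net.

Fix one of the functions (\ref{H}). For each integer $r\ge0$ introduce coordinates
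$$(p_i,q)=\rho\,(\cos2\pi\omega,\sin2\pi\omega),\qquad(p_j)_{j\in I\setminus\{i\}}=2^r\rho\,y$$
on the shell $U_r=\{2^{-r}<\rho\le2^{1-r}\}$. The points of $U_r$ with $|u|\le2$ have $(\omega,y)\in\Omega:=[0,1]\times[-2,2]^d$. Since $H$ is homogeneous of degree zero, $H(u)=H_r(\omega,y)$ does not depend on $\rho$.

For $l\ge K$, divide $[0,1]$ into $2^{(l-r)^+}$ equal intervals and each factor $[-2,2]$ into $2^l$ equal intervals. The products are the {\it $(r,l)$-cells}. For fixed $r$, these partitions of $\Omega$ are nested.

For fixed $r$, $\omega$ and $x$, the indicator $\one_{X_i(u)}(x)$ is a product of $d$ monotone $\{0,1\}$-valued functions, one of each variable $y_j$. Its averages over the $y$-cubes therefore form a product of $d$ monotone sequences with values in $[0,1]$. Each such sequence is the distribution function of a signed measure on $\{1,\dots,2^l\}$ of total variation at most $2$. Multiply by $f(x)$ and average over one $\omega$-interval. We obtain the distribution function of a signed measure on $\{1,\dots,2^l\}^d$ of total variation at most $2^d$.

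So Lemma \ref{grid} applies to the cell averages, up to the factor $2^d$. For given $l$, let $\alpha$ run over the pairs consisting of an integer $0\le r\le Nl$ and one of its $\omega$-intervals. Their number is $M\le C2^l$, so that $M2^{ld}\le Cn2^{(l-K)N}$. Take $\kappa=cn(1+l-K)^{-2}$. If $c$ is small, the total cost over all $l\ge K$ and all the functions (\ref{H}) is at most $\eta n/2$. The resulting system implies that, for $l\ge K$ and $r\le Nl$,
\begin{equation}\label{cells}
\big|\text{average of $H_r$ on any $(r,l)$-cell}\big|\le B_l:=C(1+l-K)^{2N}2^{l/2}.
\end{equation}
From now on $z$ is a solution of the whole system.

{\it Step 2: smooth averages.} Let $k\ge K$. Let $\theta\in C^1$ be supported in a ball of radius $2^{-k}$ inside $\{|u|\le2\}$, with $|\theta|\le C2^{k(N+1)}$ and $|\nabla\theta|\le C2^{k(N+2)}$. We claim that
\begin{equation}\label{smooth}
\Big|\int H\theta\,du\Big|\le CB_k .
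\end{equation}
The Jacobian of our coordinates is $2\pi\rho(2^r\rho)^d$, which depends only on $\rho$. Hence $\int_{U_r}H\theta=\int_\Omega H_r\theta_r$, where
$$\theta_r(\omega,y)=\int_{2^{-r}}^{2^{1-r}}\theta(u)\,2\pi\rho\,(2^r\rho)^d\,d\rho .$$
On $U_r$ we have $|\partial u/\partial\omega|\le4\pi2^{-r}$ and $|\partial u/\partial y_j|\le2$. So, with norms taken in $L^1(\Omega)$,
$$\|\theta_r\|_1\le\int_{U_r}|\theta|,\qquad 2^r\|\partial_\omega\theta_r\|_1+\|\nabla_y\theta_r\|_1\le C\int_{U_r}|\nabla\theta| .$$
Let $\Pi_l$ denote averaging over the $(r,l)$-cells. Their side is at most $2^{r-l}$ in $\omega$, and is $4\cdot2^{-l}$ in each $y_j$. The Poincar\'e inequality on a box gives
$$\|\theta_r-\Pi_l\theta_r\|_1\le C2^{-l}\int_{U_r}|\nabla\theta| .$$
Thus $\theta_r=\Pi_k\theta_r+\sum_{l>k}(\Pi_l-\Pi_{l-1})\theta_r$ in $L^1$. The term of index $l$ is constant on the $(r,l)$-cells. For $r\le Nk$, (\ref{cells}) now gives
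$$\Big|\int_{U_r}H\theta\Big|\le B_k\int_{U_r}|\theta|+C\sum_{l>k}B_l2^{-l}\int_{U_r}|\nabla\theta| .$$
Since $\int|\theta|\le C$, $\int|\nabla\theta|\le C2^k$ and $\sum_{l>k}B_l2^{k-l}\le CB_k$, these shells together contribute at most $CB_k$.

There remains the region $\rho\le2^{-Nk}$. The integral of $|\theta|$ over it is at most $C2^{2k-2Nk}\le C2^{-Nk}$, while $|H|\le n\le C2^{Nk}$. This proves (\ref{smooth}).

{\it Step 3: integration.} Fix a smooth function $\chi$ of integral one, supported in the unit ball of $\R^{N+1}$. Set $F_\delta(u)=\int F(u+\delta v)\chi(v)\,dv$. Then
$$\nabla F_\delta(u)=\int\nabla F(u+\delta v)\,\chi(v)\,dv,\qquad
\partial_\delta F_\delta(u)=\int\nabla F(u+\delta v)\cdot v\,\chi(v)\,dv .$$
By (\ref{smooth}), both are at most $CB_k$ in norm when $|u|\le1$, $2^{-k-1}<\delta\le2^{-k}$ and $k\ge K$. Therefore, on the unit ball,
$$|F-F_{2^{-K}}|\le C\sum_{k\ge K}2^{-k}B_k\le C2^{-K/2},\qquad|\nabla F_{2^{-K}}|\le C2^{K/2}.$$
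Every unit vector is within $2^{-K}$ of a point of the net, where $F=0$. Hence $|F|\le C2^{-K/2}\le Cn^{-1/(2N)}$ on the sphere and, by homogeneity, on the ball.
\end{proof}

\subsection{Reduction of the support}
\begin{proof}[Proof of Theorem \ref{upper}]
We may assume that $n$ exceeds a large constant, since otherwise any Dirac measure will do.

Let $\nu=\sum w_x\delta_x$ be a probability measure with exactly $s>n$ atoms. Let $P$ be the set of its atoms with $w_x\le2/s$, so that $s/2\le\#P\le s$. At each $x\in P$, multiply all $\phi_i(x),\psi_i(x)$ by $sw_x/2\in(0,1]$. This does not change the sets $X_i(u)$.

Apply Corollary \ref{shares} and Proposition \ref{profits} to these data with $\eta=1/64$. Add the condition $\sum_Pz_xw_x=0$, which costs $1$. The total cost is at most $\#P/16$, so Theorem \ref{LMthm} gives a solution $z$. Replacing $z$ by $-z$ if necessary, we have $z_x=-1$ at $s/8$ points or more. Then
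$$\nu'=\nu+\sum_{x\in P}z_xw_x\delta_x$$
is a probability measure with at most $7s/8$ atoms, and
\begin{equation}\label{step}
e_0(\nu,\nu')\le Cs^{-1-\frac1{2N}},\qquad e_1(\nu,\nu')\le Cs^{-\frac34}.
\end{equation}

The sets $X_i(u)$ are preimages, under $x\mapsto(\vec\phi(x),\vec\psi(x))$, of intersections of at most $N$ half-spaces of $\R^{2N}$. So they form a Vapnik--Chervonenkis class. By the uniform law of large numbers \cite{VC}, the empirical integrals of $\phi_i$ and $\psi_i$ over these sets converge uniformly. Hence there is a finitely supported probability measure $\nu_0$ with $e_0(\mu,\nu_0)\le n^{-2}$ and $e_1(\mu,\nu_0)\le n^{-2}$.

Starting from $\nu_0$, repeat the step above until at most $n$ atoms remain. The successive values of $s$ all exceed $n$ and decrease geometrically. Summing (\ref{step}) gives the theorem. With the index $0$ included, the same proof bounds $e_0^+$ and $e_1^+$.
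\end{proof}

\section{Optimality of the rates}\label{slow}
\begin{theorem}\label{lower}
For every $n\ge1$ there are normalized cakes $\mu$ and $\tilde\mu$ such that every cake $\nu$ with at most $n$ points, whatever its weights, prices and profits, satisfies
$$\text{\rm i)}\quad e_0(\mu,\nu)\ge cn^{-1-\frac1{2N}},\qquad\qquad\text{\rm ii)}\quad e_1(\tilde\mu,\nu)\ge cn^{-\frac34}.$$
Both cakes are cubes with a smooth density between $1/2$ and $3/2$. Their prices and profits are affine, and $\psi_2=\dots=\psi_N\equiv1$.
\end{theorem}
The proof requires three lemmas. Write $\vp=(t,p')\in\R\times\R^{N-1}$ and $x=(s,a)\in\R\times\R^{N-1}$, where $p'$ and $a$ are indexed by $2,\dots,N$. Put $\vec1=(1,\dots,1)\in\R^{N-1}$, $A=N+2$ and $\partial_*=\sum_{j\ge2}\partial/\partial a_j$. We denote by $H^r$ the $L^2$ Sobolev space on $\R^N$.

\subsection{A function with prescribed line integrals}
\begin{lemma}\label{xray}
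Let $h_0\in C_c^\infty((0,1)^N)$ and $h=\partial_*^Ah_0$. There is a smooth function $g$ on $\R^N$ such that, for every multi-index $\gamma$,
\begin{equation}\label{weighted}
\|(1+|\vp|)^A\partial^\gamma g\|_2\le C\|h_0\|_{H^{A+|\gamma|+1/2}},
\end{equation}
and, for every $(s,a)\in\R^N$,
\begin{equation}\label{pairing}
\int_{\R^N}\max(st,\,p_2+a_2,\dots,p_N+a_N)\ \partial_1\cdots\partial_Ng\ d\vp=-s\,h(s,a).
\end{equation}
\end{lemma}
\begin{proof}
Let $\hat h(\tau,\zeta)=\int h\,e^{-2\pi i(s\tau+a\cdot\zeta)}\,ds\,da$, and write $S=\zeta\cdot\vec1$. Define
$$g(t,p')=\int_{\R^{N-1}}|S|\,\hat h(-tS,\zeta)\,e^{-2\pi i\,p'\cdot\zeta}\,d\zeta .$$
The substitution $\tau=-tS$ and Fourier inversion give
\begin{equation}\label{lines}
\int_\R g(t,st\vec1-a)\,dt=h(s,a).
\end{equation}

We have $\hat h=(2\pi iS)^A\hat h_0$, and $|S|S^A$ is of class $C^A$. Multiply $\partial^\gamma g$ by a monomial in $(t,p')$ of degree at most $A$, and take the Fourier transform in $p'$. By the Leibniz rule, the result is bounded by a finite sum of terms
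$$C\,|t|^b\,|S|^{A+1-e}\,(1+|\zeta|)^{|\gamma|}\,|(\partial^\alpha\hat h_0)(-tS,\zeta)|,$$
where $b,e\ge0$, $b+e\le A$ and $|\alpha|\le A+|\gamma|$. After the substitution $\tau=-tS$, the squared $L^2(dt\,d\zeta)$ norm of such a term is
$$C\int|\tau|^{2b}\,|S|^{2(A-b-e)+1}\,(1+|\zeta|)^{2|\gamma|}\,|\partial^\alpha\hat h_0|^2\,d\tau\,d\zeta\le C\|x^\alpha h_0\|^2_{H^{A+|\gamma|+1/2}} .$$
Since $h_0$ is supported in the unit cube, Plancherel's theorem gives (\ref{weighted}).

By (\ref{weighted}) and the Sobolev inequality on unit balls, $g$ and all its derivatives are $O((1+|\vp|)^{-N-2})$. So the integral in (\ref{pairing}) converges absolutely, and we may integrate by parts in $t$. The $t$-derivative of the maximum is $s\one_{\{p'<st\vec1-a\}}$ almost everywhere. The integral of $\partial_2\cdots\partial_Ng$ over $\{p'<st\vec1-a\}$ is $g(t,st\vec1-a)$. Thus (\ref{pairing}) follows from (\ref{lines}).
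\end{proof}

\subsection{One individual price}
Fix a nonzero $\theta_0\in C_c^\infty((0,1)^N)$ such that $\theta=\partial_*^A\theta_0$ satisfies $|\theta|\le1/2$. Then $\theta\not\equiv0$ and $\int\theta=0$. Let $L$ be the least positive even integer with $L^N\ge4n$. Divide $X=[0,1]^N$ into cubes $Q=x_Q+[0,1/L]^N$, and put $\theta_Q(x)=\theta(L(x-x_Q))$. Our cake is
\begin{equation}\label{example}
d\mu=\Big(1+\sum_Q\theta_Q\Big)dx,\qquad\psi_1=s,\quad\phi_1=0,\qquad\psi_j=1,\quad\phi_j=a_j\quad(j\ge2).
\end{equation}
We denote the points of the competing cake $\nu$ by $Y$, and its data by $\phi_i',\psi_i'$.

\begin{lemma}\label{fool}
Suppose $\#Y\le n$ and $\psi'_2=\dots=\psi'_N\ge0$. Let $F=\Xi_\mu(\cdot,1)-\Xi_\nu(\cdot,1)$. Then there is a smooth function $g$ with
$$\Big|\int F\ \partial_1\cdots\partial_Ng\ d\vp\,\Big|\ge c,\qquad
\|(1+|\vp|)\,\partial^\gamma g\|_1\le CL^{|\gamma|+1/2}\quad(|\gamma|\le N).$$
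\end{lemma}
\begin{proof}
At a point of $Y$ with $\psi_2'>0$ we have
$$\max_i(\phi_i'+p_i\psi_i')=\phi_1'+\psi_2'\max(st,\,p_2+a_2,\dots,p_N+a_N),$$
where $s=\psi_1'/\psi_2'$ and $a_j=(\phi_j'-\phi_1')/\psi_2'$. We call this $(s,a)\in\R^N$ a {\it node}. At a point with $\psi'_2=0$ the maximum does not depend on $p_2$.

Call $Q$ {\it free} if it lies in $\{s\ge1/2\}$ and its interior contains no node. At least $L^N/2-n\ge L^N/4$ cubes are free. Put
$$h_0(x)=L^{-A}\sum_{Q\text{ free}}\theta_0(L(x-x_Q)),\qquad h=\partial_*^Ah_0=\sum_{Q\text{ free}}\theta_Q ,$$
and take $g$ from Lemma \ref{xray}. The supports of the summands are disjoint, so $\|h_0\|_{H^r}\le CL^{r-A}$ for integers $0\le r\le A+N+1$. The Cauchy--Schwarz inequality extends this to the half-integers in between. Since $(1+|\vp|)^{1-A}\in L^2$, the stated bound on $g$ follows from (\ref{weighted}).

The function $h$ vanishes at all nodes. By (\ref{pairing}), the integral of $\Xi_\nu(\cdot,1)$ against $\partial_1\cdots\partial_Ng$ is zero; terms independent of $p_2$ contribute nothing. Again by (\ref{pairing}), the integral of $\Xi_\mu(\cdot,1)$ is $-\int sh\,d\mu$. Now $\int sh\,dx=0$, because $h$ is a derivative in $a$. Hence
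$$\int sh\,d\mu=\int sh^2\,dx\ge\tfrac18\|\theta\|_2^2 .\qedhere$$
\end{proof}

\subsection{Arbitrary competitors}
The next lemma shows that an accurate competitor nearly satisfies the hypothesis of Lemma \ref{fool}.

\begin{lemma}\label{rigid}
Let $\mu$ be a cake with $\psi_2=\dots=\psi_N\equiv1$. If $|\Xi_\mu(\vp,0)-\Xi_\nu(\vp,0)|\le\eps|\vp|$ for all $\vp$, then
$$\sum_{j\ge2}\int_Y|\psi_j'-(\psi_2')^+|\,d\nu\le C\eps .$$
\end{lemma}
\begin{proof}
Let $\vec e_j$ be the coordinate vectors. When $p_1=q=0$, the first entry of the maximum in (\ref{Xi}) is zero. Hence $\Xi_\nu(-\vec e_j,0)=\int(\psi_j')^-d\nu$ for $j\ge2$, and for $j\ge3$
$$2\,\Xi_\nu(\vec e_2+\vec e_j,0)-\Xi_\nu(\vec e_2,0)-\Xi_\nu(\vec e_j,0)=\int|(\psi_j')^+-(\psi_2')^+|\,d\nu .$$
The same expressions vanish for $\mu$, so for $\nu$ they are at most $C\eps$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
{\it (i)} Take $\mu$ from (\ref{example}), and let $\eps=e_0(\mu,\nu)$. Replace $\psi_2',\dots,\psi_N'$ by $(\psi_2')^+$. By Lemma \ref{rigid}, this changes $\Xi_\nu(u)$ by at most $C\eps|u|$. Lemma \ref{fool} applies to the modified cake, for which $|F(\vp)|\le C\eps(1+|\vp|)$. It gives $c\le C\eps L^{N+1/2}$. Since $L\le Cn^{1/N}$, this proves (i).

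{\it (ii)} Let $\mu$ now be the cake (\ref{example}) for two agents, so that $X=[0,1]^2$ and $L\le C\sqrt n$. Obtain $\tilde\mu$ by adding agents $3,\dots,N$ with $\psi_j=1$ and $\phi_j=0$. Let $\eps=e_1(\tilde\mu,\nu)$.

The function $\Xi_{\tilde\mu}(\cdot,1)-\Xi_\nu(\cdot,1)$ is Lipschitz with constant $\eps$. Since $\Xi(\vp,0)=\lim_{R\to\infty}\Xi(R\vp,1)/R$ for every cake, Lemma \ref{rigid} applies. Let $Y_0=\{\min_{j\ge2}\psi_j'\le0\}$. On $Y_0$ we have $|\psi_2'|\le\sum_{j\ge2}|\psi_j'-(\psi_2')^+|$, and so
$$\int_{Y_0}|\psi_2'|\,d\nu\le C\eps .$$

Let $\nu'$ be the two-agent cake obtained from $\nu$ by deleting $Y_0$ and the agents $3,\dots,N$. Fix $(p_1,p_2)$, and take $p_3,\dots,p_N$ sufficiently negative. Then $X$ and $Y\setminus Y_0$ are divided between agents $1$ and $2$ exactly as in the two-agent problem. So the second components of $\vm_\mu(p_1,p_2)$ and $\vm_{\nu'}(p_1,p_2)$ differ by at most $C\eps$. That is, $F=\Xi_\mu(\cdot,1)-\Xi_{\nu'}(\cdot,1)$ satisfies $|\partial_2F|\le C\eps$ almost everywhere on $\R^2$. Lemma \ref{fool} for two agents gives
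$$c\le\Big|\int F\,\partial_1\partial_2g\Big|=\Big|\int\partial_2F\,\partial_1g\Big|\le C\eps L^{3/2}\le C\eps\,n^{3/4}.\qedhere$$
\end{proof}

Theorems \ref{upper} and \ref{lower} together prove (\ref{main}).

\section{Back to optimal partitions}\label{sback}
Since $\Xi_\mu$ is the support function of $G_\mu$, the optimal profit has the dual form used in \cite{W}:
\begin{equation}\label{dual}
\Xi_\mu^*(\vm)=\inf_{\vp}\,\big[\Xi_\mu(\vp,1)-\vm\cdot\vp\,\big].
\end{equation}
The generalized twist condition of \cite{W} reads
\begin{equation}\label{twist}
\mu\big(\phi_i-\phi_j=\alpha\psi_i-\beta\psi_j\big)=0\qquad\text{for all }i\ne j\text{ and }\alpha,\beta\in\R .
\end{equation}

\begin{cor}\label{back}
Let $\mu$ be a normalized cake, and let $\nu$ be given by Theorem \ref{upper}. Suppose that the ball of radius $\delta\in(0,1]$ about $\vm$ lies in $S_I^\psi$, and that $n$ is so large that $e_0(\mu,\nu)\le\delta/2$.
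\begin{description}
\item{i)} The optimal profits satisfy $|\Xi_\mu^*(\vm)-\Xi_\nu^*(\vm)|\le C\delta^{-1}n^{-1-\frac1{2N}}$.
\item{ii)} Assume (\ref{twist}), and let $\vp$ be any minimizer in (\ref{dual}) for $\nu$. Then $(X_i(\vp))_{i\in I}$ is an optimal strong partition of the original cake for shares which differ from $\vm$ by at most $Cn^{-3/4}$.
\end{description}
\end{cor}
\begin{proof}
{\it (i)} For both cakes we have $\Xi(\vp,0)-\vm\cdot\vp\ge\delta|\vp|/2$ and $|\Xi(\vp,1)-\Xi(\vp,0)|\le1$. Comparison with $\vp=0$ shows that both infima (\ref{dual}) are attained in the ball $|\vp|\le4/\delta$. On this ball the two functions differ by at most $(1+4/\delta)\,e_0(\mu,\nu)$.

{\it (ii)} The vector $\vm$ is a subgradient of the convex function $\Xi_\nu(\cdot,1)$ at $\vp$. So it is a convex combination of limits of gradients $\vm_\nu(\vp_k)$, taken along sequences $\vp_k\to\vp$. By (\ref{twist}) and dominated convergence, $\vm_\mu(\vp_k)\to\vm_\mu(\vp)$. Each of these limits is therefore within $e_1(\mu,\nu)$ of $\vm_\mu(\vp)$, and so is $\vm$. Finally, every weak partition of $\mu$ with shares $\vm_\mu(\vp)$ has profit at most $\Xi_\mu(\vp,1)-\vp\cdot\vm_\mu(\vp)$, and $(X_i(\vp))_{i\in I}$ attains this value.
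\end{proof}

\end{document}
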